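# Uniqueness of the Oracle Threshold for Shrinkage–Thresholding Rules in Normal Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the quadratic risk of the power thresholding rule $(1-t/\|z\|^c)_+z$, applied to blocks of $k$ coordinates, has a single minimum in the threshold $t$ for every mean vector. This property was known for scalar soft thresholding. For $k=1$ it holds exactly when $c\le c_1^\star\approx2.425$, and for $k=2$ exactly when $c\le c_2^\star\approx2.686$. Both constants are roots of an explicit hypergeometric equation. For $k\ge3$ it holds exactly when $c\le2$ or $c=k$. In particular, it holds for the nonnegative garrote and for block James–Stein shrinkage. At every other exponent, some signal has two optimal thresholds.

We then count local minima. Their number is unbounded when $2<c<k$. When $c>k$ it is less than $c/4+2$ in every dimension, and this linear order is attained. Finally, we show that uniqueness fails for joint selection of $(t,c)$, even among convex penalties and for signals drawn from a symmetric unimodal distribution.

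## 1. Introduction

Most shrinkage estimators depend on a tuning parameter, and their performance is judged against its best value. For linear shrinkage of the kind underlying the James–Stein estimator [1], the risk is a parabola in this parameter. For soft thresholding [2], the nonnegative garrote [3] and block thresholding [4], the risk is not convex in the threshold, and it is not evident that the best threshold is unique. All of these rules multiply an observation by $(1-t/\|z\|^c)_+$. Zhou and Hwang [5] studied the minimaxity of such rules, and in signal processing they are known as $p$-shrinkage [6]. Jiang [7] made them the basis of the general shrinkage-thresholding (GEST) class. His NOMAD estimator selects $(t,c)$ by solving first-order conditions, and his functional consistency theorem assumes a unique oracle minimizer.

This paper asks, for constant parameters, when a stationary point of the risk must be the oracle choice. The closest result is due to Mousavi, Maleki and Baraniuk [8, 9]. They proved that the risk of scalar soft thresholding is quasi-convex in the threshold, with at most one stationary point, and they used this to tune approximate message passing by bisection and gradient descent. Stephenson et al. [10] studied a related question for cross-validation in ridge regression. We know of no corresponding result for the other exponents $c>0$ or for blocks.

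The penalty that generates the rule is convex for $c\le1$ and nonconvex for $c>1$ [7], so one might expect uniqueness to end at $c=1$. It continues to $c=2$ for every block size. What happens beyond that depends on whether the blocks have at least three coordinates.

**Contributions and Organization.** First, we set up the model (Section 2) and express the third derivative of the risk through a power series with explicit coefficients (Section 3). Second, we find all exponents with a unique oracle threshold, for every block size (Section 4), and specialize the result to classical estimators (Section 5). Third, we count local minima at the remaining exponents (Section 6). Fourth, we treat joint selection of threshold and exponent (Section 7). Section 8 discusses limitations. All proofs are in the Supplement that follows it.

## 2. Normal Mean Model and the Constant-Parameter GEST Class

**Model and estimator.** Fix an integer $k\ge1$ and observe independent blocks
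$$Z_i\sim N(\theta_i,I_k),\qquad i=1,\dots,d.$$
The case $k=1$ is the canonical model of [7], and $k=2$ covers complex coefficients. For $c>0$ and $t\in[0,\infty]$, define
$$\hat\theta_i=\Bigl(1-\frac{t}{\|Z_i\|^c}\Bigr)_+Z_i,\qquad R(t)=R(t,c;\theta)=\sum_{i=1}^dE\|\hat\theta_i-\theta_i\|^2 .$$
A block is set to zero when its norm is at most $\lambda=t^{1/c}$. The endpoint $t=0$ is the maximum likelihood estimator (MLE), and $t=\infty$ is the zero estimator. We omit the elementary linear case $c=0$.

**Oracle thresholds.** By dominated convergence, $R$ is jointly continuous in $(t,c,\theta)$. An *oracle threshold* is a global minimizer of $R$ on the compact interval $[0,\infty]$. Local minima are also taken on $[0,\infty]$.

**Notation.** Throughout,
$$b=\frac k2,\qquad a=\frac{k-c}2,\qquad \phi(r)=e^{-r^2/2}.$$
We write $(a)_j$ for the rising factorial and $M(a,b,x)=\sum_{j\ge0}(a)_jx^j/\{(b)_j\,j!\}$ for Kummer's function.

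## 3. The Risk and Its Derivatives

If $\|\theta_i\|^2=2x$, the average of $e^{\theta_i^\top z}$ over the sphere $\|z\|=r$ is
$$L^x(r)=\sum_{j\ge0}\frac{x^j\,r^{2j}}{2^j\,j!\,(b)_j}.$$
The densities of the norms $\|Z_i\|$ therefore sum to $r^{k-1}\phi(r)L(r)$, where
$$L=\int L^x\,d\nu(x)=\sum_{j\ge0}\ell_jr^{2j},\qquad \nu=\frac{2^{1-b}}{\Gamma(b)}\sum_{i=1}^de^{-x_i}\delta_{x_i},\qquad x_i=\tfrac12\|\theta_i\|^2. \tag{1}$$
A compactly supported prior gives the same form with a compactly supported $\nu$.

Define the following functions of $\lambda=t^{1/c}$. They are linear in $L$, and we also apply them to even polynomials.
$$A=\int_\lambda^\infty r^{k-1-c}\phi L\,dr,\qquad B=\int_\lambda^\infty r^{k+1-2c}\phi L\,dr,$$
$$D=tB+\int_\lambda^\infty r^{k-c}(\phi L)'\,dr=tB+(c-k)A-\lambda^{k-c}\phi(\lambda)L(\lambda), \tag{2}$$
$$S=cB-\lambda^{k+1-2c}\phi(\lambda)L'(\lambda). \tag{3}$$

**Proposition 1.** *For $0<t<\infty$, we have $R'(t)=2D(\lambda)$ and $R''(t)=2S(\lambda)/c$. Moreover,*
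$$D'=\lambda^{c-1}S,\qquad S'=\lambda^{k+1-2c}\phi H,\qquad D(\infty)=S(\infty)=0, \tag{4}$$
*where $H(r)=\sum_jh_jr^{2j}$ has coefficients*
$$h_j=(2j-c)\ell_j+(2j+2)(2c-k-2-2j)\ell_{j+1}. \tag{5}$$
*Consequently,*
$$D(\lambda)=\frac1c\int_\lambda^\infty\bigl\{1-(\lambda/r)^c\bigr\}\,r^{k+1-c}\phi(r)H(r)\,dr. \tag{6}$$

**Remark.** For a single block, the coefficients $h_j$ change sign at most twice, so classical variation-diminishing arguments [11, 12] apply. This does not settle the problem, because a sum of unimodal functions need not be unimodal. Our main step is to find, for each $\lambda$, one multiplier $\omega$ such that $S+\omega D\ge0$ for all blocks simultaneously.

## 4. Uniqueness Theory

### 4.1 Critical exponents

For $c>\max(k,2)$, put
$$x_c=\frac{kc}{2(2c-k-2)}.$$
This is the signal level $\|\theta_i\|^2/2$ above which the risk of one block is concave near $t=0$.

**Proposition 2.** *For $k\in\{1,2\}$, the equation*
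$$M\Bigl(\frac{k-c}2,\ \frac k2,\ \frac{kc}{2(2c-k-2)}\Bigr)=0$$
*has exactly one root $c_k^\star$ in $(2,k+2)$, and $c_k^\star<\sqrt{2k+4}$.*

Summing the series gives $c_1^\star\approx2.425$ and $c_2^\star\approx2.686$. The proofs do not use these decimal values. Define
$$\mathcal C_k=\begin{cases}(0,c_k^\star],&k=1,2,\\ (0,2]\cup\{k\},&k\ge3.\end{cases}$$

### 4.2 Characterization

**Theorem 4.1 (Uniqueness of the oracle threshold).** *For $k\ge1$ and $c>0$, the following are equivalent.*

1. *$c\in\mathcal C_k$.*
2. *For every $d$ and $\theta$, we have $R''(t)>0$ at every $t\in(0,\infty)$ with $R'(t)=0$.*
3. *For every $d$ and $\theta$, the oracle threshold is unique.*
4. *For every $d$, an oracle threshold can be chosen as a continuous function of $\theta$.*

*When these hold, statement 2 also holds for the Bayes risk under every compactly supported prior.*

Under statement 2, $R'$ has at most one zero. The risk decreases strictly up to the oracle threshold and increases strictly after it. Quasi-convexity is preserved by pointwise limits, so it extends to the Bayes risk under every prior with a finite second moment.

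## 5. Connections with Classical Estimators

**Convex penalties.** The case $k=c=1$ is the theorem of [8, 9]. Theorem 4.1 extends it to the whole range between ridge and lasso, and to block soft thresholding.

**Garrote and James–Stein rules.** The exponent $c=2$ gives the nonnegative garrote for $k=1$ and the positive-part James–Stein rule for larger blocks. Their risks have one minimum for every signal. No larger exponent has this property for all block sizes.

**The harmonic exponent.** When $c=k$, the shrinkage field $z/\|z\|^k$ is divergence-free away from the origin, and the term $(c-k)A$ in (2) vanishes. In this respect $c=k$ is the block analogue of scalar soft thresholding. For $k\ge3$ it is an isolated point of $\mathcal C_k$, and different mechanisms act on its two sides. For $2<c<k$, blocks of very different norms favor very different thresholds. For $c>k$, a single block can have the MLE and a positive threshold as tied optima. The same tie occurs for $k\le2$ and $c>c_k^\star$.

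## 6. The Number of Local Minima

Let $N_k(c)$ be the supremum, over $d$ and $\theta$, of the number of local minima of $R$. By Theorem 4.1, $N_k(c)=1$ exactly when $c\in\mathcal C_k$.

**Theorem 6.1 (Number of local minima).**

(a) *If $2<c<k$, then for every $d$ some $\theta$ has at least $d$ local minima. Hence $N_k(c)=\infty$.*

(b) *If $c>k$, then $R'$ has at most $\lceil c/2\rceil+1$ zeros in $(0,\infty)$ for every $d$ and $\theta$, and*
$$N_k(c)\le\frac{\lceil c/2\rceil+3}{2}.$$

(c) *There is an absolute constant $\varepsilon>0$ such that, for each $k$ and all sufficiently large $c$, some signal has at least $\varepsilon c$ local minima in $(0,\infty)$.*

In the canonical model, therefore, $N_1(c)=1$ for $c\le c_1^\star$ and $N_1(c)=2$ for $c_1^\star<c\le4$. As $c\to\infty$ and the rule approaches hard thresholding, $N_1(c)$ has exact order $c$.

## 7. Joint Selection of Threshold and Exponent

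**The profile criterion.** Let $k=1$ and $0<c<1$. NOMAD eliminates $t$ and solves an equation $Q(c)=0$ by Newton iteration [7, Section 4.2]. If its sums are replaced by expectations under the law of a variable $X$, integration by parts turns this equation into $J'(c)=0$, where
$$J(c)=\frac{\{(1-c)E|X|^{-c}\}^2}{E|X|^{2-2c}}.$$
This criterion can be completely flat.

**Proposition 3.** *Let $U$ be uniform on $(-1,1)$, and let $G_m$ be gamma variables with shape $2^{-m}$ and scale one, all independent. Then*
$$X=U\exp\Bigl(-\sum_{m\ge1}\frac{G_m}{2-2^{-m}}\Bigr)$$
*has a bounded symmetric unimodal density, and $J$ is constant on $(0,1)$.*

This law is not a Gaussian convolution. However, $J$ governs the exact risk when the signal distribution is dilated, and a perturbation gives the following result.

**Theorem 7.1 (Many locally optimal exponents).** *Let $k=1$, let $N\ge1$, and let $I\subset(0,1)$ be a nonempty open interval. There is a compactly supported symmetric unimodal distribution with the following property. If the $\theta_i$ are drawn independently from it, then almost surely, for all large $d$, the function $c\mapsto\min_tR(t,c;\theta)$ has at least $N$ local minima in $I$, separated by strictly larger values. Each gives a local minimum of $R$ in $(t,c)$.*

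## 8. Discussion

The two parameters of the GEST rule behave differently. For every $c\le2$, the sign of $R'(t)$ shows on which side of $t$ the oracle threshold lies, so bisection on the risk finds it. A local search over $c$ has no such guarantee, even where every penalty is convex.

These results concern the exact risk with constant parameters and independent, homoscedastic noise. An empirical criterion such as Stein's unbiased risk estimate can have additional local minima caused by sampling error. We have not treated data-dependent functionals $(t,c)$ or the correlated constructions of [7]. The best constant in Theorem 6.1(c) also remains open.

## Supplement: Proofs

### S1. Proof of Proposition 1

Put $\eta(r)=r-tr^{1-c}$. Given $\|Z_i\|=r$, the mean of $\theta_i^\top Z_i/r$ is $(L^{x_i})'(r)/L^{x_i}(r)$. Hence
$$R(t)=\|\theta\|^2+\int_\lambda^\infty(\eta^2L-2\eta L')\,r^{k-1}\phi\,dr.$$
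The integrand vanishes at $r=\lambda$, so
$$R'(t)=2\int_\lambda^\infty r^{k-c}\phi\,(L'-\eta L)\,dr=2D.$$
Differentiating (2) and (3) gives (4) with
$$H=-L''+(2c-k-1+r^2)L'/r-cL,$$
whose coefficients are (5). Since $L$ and its derivatives grow at most exponentially, $D$ and $S$ decay faster than any power of $\lambda$. Integrating (4) twice from infinity gives (6). ∎

### S2. Preliminary lemmas

Subscripts, as in $D_j$, refer to $L=r^{2j}$. Superscripts, as in $D^x$, refer to $L=L^x$. From (2) and (3),
$$D_0<0<S_0\quad\text{on }(0,\infty).$$
If $c<k+2$, dominated convergence gives $tB\to0$ as $\lambda\to0$, so $D(0+)=\int_0^\infty r^{k-c}(\phi L)'\,dr$. Evaluating the gamma integrals,
$$D_0(0+)=-2^a\Gamma(a+1),\qquad D_j(0+)=2^j(a)_jD_0(0+),\qquad D^x(0+)=M(a,b,x)D_0(0+). \tag{7}$$

We use Descartes' rule for entire power series: the number of positive zeros, counted with multiplicity, is at most the number of sign changes of the coefficients [11, Part V]. A series has *pattern* $(+,-,+)$ if its nonzero coefficients, in order of increasing degree, form consecutive runs with these signs. Any run may be empty. Pattern $(-,+)$ is defined in the same way. By Descartes' rule, a nonzero series then takes these signs on consecutive, possibly empty, subintervals of $(0,\infty)$, apart from isolated zeros.

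**Lemma S1.** *Let $H\not\equiv0$. Suppose that $H$ has pattern $(-,+)$, or that it has pattern $(+,-,+)$ and $S(0+)\ge0$. Then $D(\lambda)\le0$ implies $S(\lambda)>0$. If also $D(0+)\ge0$, then $D>0$ on $(0,\infty)$.*

*Proof.* By (4), $S$ is positive on the initial interval where $H>0$, if the pattern allows one. It decreases strictly where $H<0$. On the final interval where $H>0$, it increases to zero and so is negative.

Thus, for some $\lambda_0\in[0,\infty]$, we have $S>0$ on $(0,\lambda_0)$ and $S<0$ on $(\lambda_0,\infty)$. The function $D$ increases strictly up to $\lambda_0$, and from there it decreases strictly to zero. Both claims follow. ∎

For $L$ as in (1), put $n(r)=rL'(r)/L(r)$. If the signal is nonzero, all $\ell_j$ are positive, so $n$ increases strictly to infinity.

**Lemma S2.** *If $c\ge k$, the signal is nonzero and $n(\lambda)\ge2c-k$, then $D(\lambda)>0$.*

*Proof.* For $r>\lambda$ we have $L(r)>L(\lambda)(r/\lambda)^{2c-k}$. Hence
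$$tB>\lambda^{k-c}L(\lambda)\int_\lambda^\infty r\phi\,dr=\lambda^{k-c}\phi(\lambda)L(\lambda).$$
Now apply (2). ∎

### S3. A single block, and proof of Proposition 2

**Lemma S3.** *Let $c>\max(k,2)$.*

(a) *For $0\le x\le x_c$, the series $H^x$ is nonzero and has pattern $(-,+)$. For $x>x_c$, we have $H^x(0)>0$.*

(b) *The limit $\Lambda=D^{x_c}(0+)$ exists in $[-\infty,\infty)$, and $\Lambda\ge0$ if and only if $c\in\mathcal C_k$.*

*Proof.* For $L^x$ we have $(2j+2)\ell_{j+1}=x\ell_j/(b+j)$, so (5) becomes
$$h_j=\ell_j\Bigl\{2j-c-2x+\frac{2x(c-1)}{b+j}\Bigr\}. \tag{8}$$
The expression in braces is convex in $j$ and equals $c(x/x_c-1)$ at $j=0$. This proves (a).

We prove (b) and Proposition 2 together. Put $x=x_c$, $\Delta=2c-k-2>0$ and
$$w_*=x-a-1=\frac{(c-k-2)^2+c(c-2)}{2\Delta}>0.$$
Then (8) reads $h_j=2j\ell_j(j-1-w_*)/(b+j)$. In particular, $h_0=0$ and $h_1<0$. Applying monotone convergence to the positive and negative parts of (6) gives
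$$c\Lambda=\int_0^\infty r^{k+1-c}\phi H^x\,dr .$$
If $c\ge k+4$, this is $-\infty$. Assume from now on that $c<k+4$.

*Step 1: $\Lambda<0$ whenever $c^2\ge2k+4$.* With $F=M(a+2,b+2,\cdot)$, termwise integration gives
$$c\Lambda=\sum_{j\ge1}2^{a+j}\Gamma(a+j+1)h_j=\frac{2^{a+1}\Gamma(a+2)\,x}{b(b+1)}\bigl\{xF'(x)-w_*F(x)\bigr\}.$$
So it suffices to show that $w=xF'(x)/F(x)$ is less than $w_*$.

The function $F$ is the moment generating function of the beta law with parameters $a+2$ and $c/2$. Hence $w^2<x^2F''/F$. Kummer's equation $xF''+(b+2-x)F'-(a+2)F=0$ then gives $q(w)<0$, where
$$q(v)=v^2+(b+2-x)v-(a+2)x.$$
Since $q(0)<0$ and $q$ is convex, $q<0$ on $[0,w]$. On the other hand,
$$q(w_*)=(x-a-1)(c/2+1)-(a+2)x=\frac{c^2-2k-4}{4}\ge0.$$
Therefore $w<w_*$. This settles (b) for $k\ge4$, and for $k=3$ with $c\ge\sqrt{10}$.

*Step 2: $k=3$ and $3<c<\sqrt{10}$.* Here $x<9/2$ and $-0.0812<a<0$. Since $|(a)_j|\le|a|(j-1)!$,
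$$M(a,3/2,x)\ge1-0.0812\sum_{j\ge1}\frac{(9/2)^j}{j\,(3/2)_j}.$$
The first eight terms sum to less than $12.04$. The eighth is less than $0.16$, and each later term is less than half its predecessor. The series is thus less than $12.2$, so $M>0$. By (7), $\Lambda<0$.

*Step 3: $k\le2$ and $2<c<k+2$.* We have $1+ax/b=(a+1)(c-2)/\Delta$. Separating these two terms from the series gives
$$M(a,b,x)=\frac{(a+1)(c-2)}{\Delta}\{1-T(c)\},$$
where
$$T(c)=\frac{c-k}{2(c-2)}\cdot\frac{b^2c^2}{\Delta}\cdot\sum_{j\ge0}\frac{(a+2)_j\,x^j}{(b)_{j+2}\,(j+2)!}.$$
All three factors are positive. The first is nonincreasing in $c$. The second decreases strictly on $(2,k+2)$. The third decreases because $a$ and $x_c$ do. Also, $T(c)\to\infty$ as $c\downarrow2$.

By (7), $\Lambda$ has the sign of $T-1$, so Step 1 gives $T(\sqrt{2k+4})<1$. Thus $T=1$ at exactly one point $c_k^\star<\sqrt{2k+4}$, and $\Lambda\ge0$ exactly for $c\le c_k^\star$. ∎

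### S4. Proof of Theorem 4.1: sufficiency

Statement 2 implies statement 3. Statement 3 implies statement 4, because the unique minimizer of a jointly continuous function over a compact set varies continuously.

We now show that statement 1 implies statement 2, allowing any compactly supported $\nu$. For the zero signal, $D<0$ everywhere. So assume that the signal is nonzero, and fix $\lambda>0$. We must show that $D(\lambda)=0$ implies $S(\lambda)>0$.

**Case $c\le2$.** Put $\omega=-S_0(\lambda)/D_0(\lambda)$. We claim that
$$S_j(\lambda)+\omega D_j(\lambda)\ge0\quad\text{for all }j,\text{ strictly for }j\ge2. \tag{9}$$
Summing with the positive weights $\ell_j$ then gives $S+\omega D>0$, as required.

For $j=0$, (9) is an equality. For $j\ge1$, consider the polynomial $P=r^{2j}+\kappa$ with $\kappa=-D_j(\lambda)/D_0(\lambda)$, and write $D_P,S_P,H_P$ for its functions. Then $D_P(\lambda)=0$, the left side of (9) is $S_P(\lambda)$, and
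$$H_P=-c\kappa+2j(2c-k-2j)r^{2j-2}+(2j-c)r^{2j}.$$
If $j=1$, then either $H_P\equiv0$ and $S_P\equiv0$, or $H_P$ has pattern $(-,+)$ and Lemma S1 applies.

Let $j\ge2$. Whatever the constant term of $P$, the series $H_P$ has pattern $(+,-,+)$. It has pattern $(-,+)$ when that constant is nonnegative. Put $p=b+1-c$, and note that $-1<a\le p$.

- Suppose $p\le0$. Then $(a)_j\le0$, so $D_j(0+)\ge0$ by (7). Lemma S1 gives $D_j>0$, hence $\kappa>0$. Lemma S1 applied to $P$ now gives $S_P(\lambda)>0$.

- Suppose $p>0$. By (3), $S_j(0+)=2^j(p)_jS_0(0+)$, with $0<S_0(0+)<\infty$. Let $P_1=r^{2j}+\kappa_1$ with $\kappa_1=-2^j(p)_j$. Then $S_{P_1}(0+)=0$, and
$$D_{P_1}(0+)=2^j\{(a)_j-(p)_j\}D_0(0+)\ge0.$$
Lemma S1 gives $D_{P_1}(\lambda)>0=D_P(\lambda)$. Since $D_0<0$, this forces $\kappa>\kappa_1$. Thus $S_P(0+)>0$, and Lemma S1 gives $S_P(\lambda)>0$.

This proves (9).

**Case $c=k$.** If $D(\lambda)=0$, then $tB=\phi(\lambda)L(\lambda)$ by (2), and $n(\lambda)<k$ by Lemma S2. Hence
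$$tS=\phi(\lambda)L(\lambda)\{k-n(\lambda)\}>0.$$

**Case $k\le2$ and $2<c\le c_k^\star$.** With $y=\lambda^2$, define
$$I_p=\int_1^\infty v^{p-1}e^{-y(v^2-1)/2}\,dv. \tag{10}$$
Then $D_j=\lambda^{2j+k-c}\phi(\lambda)\alpha_j$ and $S_j=\lambda^{2j+k-2c}\phi(\lambda)\sigma_j$, where
$$\alpha_j=yI_{2j+k+2-2c}+(c-k)I_{2j+k-c}-1,\qquad \sigma_j=cyI_{2j+k+2-2c}-2j.$$
Since $c>k$, both sequences are strictly convex and tend to infinity, and $\alpha_j$ is strictly increasing.

For a sequence $u$, let $\bar u(x)$ be its average with weights proportional to $(xy)^j/\{2^jj!(b)_j\}$. Then $D^x(\lambda)$ and $tS^x(\lambda)$ are the same positive multiple of $\bar\alpha(x)$ and $\bar\sigma(x)$, respectively. It suffices to find $\omega$ such that
$$\bar\sigma(x)+\omega\bar\alpha(x)>0\quad\text{for all }x\ge0, \tag{11}$$
because integration over $\nu$ then gives $tS+\omega D>0$.

We first locate the zero of $\bar\alpha$. For $x>0$, the quantity $x\bar\alpha'(x)$ is the covariance of $\alpha_j$ and $j$, so it is positive. We have $\bar\alpha(0)<0$, and Lemmas S3 and S1 give $\bar\alpha(x_c)>0$. Hence $\bar\alpha$ has one zero $x_0$, and $0<x_0<x_c$. The same two lemmas show that
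$$\bar\sigma>0\quad\text{on }[0,x_0]. \tag{12}$$

Next, let $u=\sigma+\omega\alpha$ with $\omega\ge0$. Every stationary point $x_*>0$ of $\bar u$ is a global minimum. Indeed, the entire series
$$\sum_j\{u_j-\bar u(x_*)\}\frac{(xy)^j}{2^jj!(b)_j}$$
has pattern $(+,-,+)$ by convexity, and its coefficients are eventually positive. It has a double zero at $x_*$. By Descartes' rule it has no other positive zero, so it is nonnegative.

If $\bar\sigma'(x_0)\le0$, take $\omega=-\bar\sigma'(x_0)/\bar\alpha'(x_0)\ge0$. Then $x_0$ is stationary for $\bar u$, so $\bar u\ge\bar u(x_0)=\bar\sigma(x_0)>0$.

If $\bar\sigma'(x_0)>0$, take $\omega=0$. A first stationary point of $\bar\sigma$ to the right of $x_0$ could not be a global minimum, so $\bar\sigma$ increases on $[x_0,\infty)$. Together with (12), this proves (11). ∎

### S5. Proof of Theorem 4.1: necessity

Let $c\notin\mathcal C_k$. We construct a continuous path of signals along which no oracle threshold varies continuously.

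**Case $c>\max(k,2)$.** Take one block, with $\|\theta\|^2=2x$. By Lemma S3(b), the risk at $x=x_c$ decreases near $t=0$. By continuity, there is $x_1>x_c$ for which $t=0$ is not optimal.

We claim that $D^x>0$ on $(0,\infty)$ for large $x$. Write $L=L^x$, and let $K$ be a random index with $P(K=j)\propto\ell_jr^{2j}$. The spherical average defining $L$ shows that $2EK=n(r)\le r\sqrt{2x}$. For $0<r\le1$, Jensen's inequality gives
$$\frac{L'(r)}{rL(r)}=E\frac{x}{b+K}\ge\frac{x}{b+\sqrt{x/2}}\longrightarrow\infty\qquad(x\to\infty).$$
Thus $n(1)\to\infty$, and $(\phi L)'\ge0$ on $[0,1]$ for large $x$. Lemma S2 then covers $\lambda\ge1$. For $\lambda<1$, (2) gives
$$D(\lambda)\ge\int_1^\infty r^{k-c}(\phi L)'\,dr\ge L(1)\Bigl\{(c-k)\int_1^\infty r^{k-1-c+n(1)}\phi\,dr-\phi(1)\Bigr\},$$
which is positive for large $x$. So for some $x_2>x_1$, the only oracle threshold is zero.

For $x\in[x_1,x_2]$, Lemma S3(a) shows that $H^x$ is bounded below by a positive constant on a common neighborhood of zero. Since $k+1-2c<-1$, (4) gives $S^x(\lambda)\to-\infty$ as $\lambda\to0$, uniformly in these $x$. Hence there is $t_0>0$ such that no oracle threshold on the path lies in $(0,t_0]$. A continuous choice cannot pass from a positive value at $x_1$ to zero at $x_2$.

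This also gives the tie described in Section 5. The set of $x$ for which zero is optimal and the set for which some $t\ge t_0$ is optimal are closed, nonempty and cover $[x_1,x_2]$, so they intersect.

**Case $2<c<k$.** We need three facts. Write $R_s$ for the risk of one block of norm $s>0$.

*Fact 1. For fixed $s$ and large $t$, $R_s''(t)<0<R_s'(t)$, and $R_s'(t)$ decays faster than any power of $t$.* By (8), $h_j>0$ for large $j$, so $H>0$ for large $r$. The signs follow from (4), and the decay was noted in S1.

*Fact 2. As $s\to\infty$, uniformly for $0<\lambda\le s/2$,*
$$\tfrac12R_s'(t)=\{1+o(1)\}\,t\,s^{2-2c}-\{k-c+o(1)\}\,s^{-c}. \tag{13}$$
*For fixed $t$, also $R_s''(t)\le Cs^{2-2c}$ for large $s$.* The norm $r$ has density $p_s(r)\le Cr^{k-1}e^{-(r-s)^2/2}$, and (2) reads
$$\tfrac12R_s'(t)=tE[r^{2-2c};r>\lambda]-(k-c)E[r^{-c};r>\lambda]-\lambda^{1-c}p_s(\lambda).$$
The last term and the contributions of $r\le s/2$ are uniformly exponentially small, because $c<k$ and $tr^{2-2c}\le r^{2-c}$ for $r>\lambda$. On $r>s/2$, bounded convergence applies to the negative powers of $r/s$. The bound on $R_s''$ follows from $S\le cB$.

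*Fact 3. As $s\to\infty$, $R_s(t)\to k$ for each finite $t$, and $\liminf_s\min_tR_s(t)\ge k$.* Write $Z=se_1+\xi$. Along any sequence with $ts^{1-c}\to v\in[0,\infty]$, the loss converges almost surely to $\|\xi-ve_1\|^2$, read as infinity if $v=\infty$. Fatou's lemma gives the second claim. The first follows by dominated convergence, since $\|\hat\theta-Z\|\le\lambda$.

Now take one block of norm one and $m$ blocks of norm $s$, so that $R=R_1+mR_s$. By Fact 1, choose $t_0>1$ with $R_1''<0<R_1'$ on $[t_0-1,\infty)$.

If $s$ is large and $R'(t_0)=0$, then (13) gives $m=O(s^c)$. In that case
$$R''(t_0)\le R_1''(t_0)+O(s^{2-c})<0.$$
Hence there is $s_0$ such that $t_0$ is not optimal for any $s\ge s_0$ and any $m$. By (13), we may also assume that $R_{s_0}'<0$ on $(0,t_0+1]$.

Since $R_1$ is bounded, we can fix $m$ so large that all oracle thresholds at $s=s_0$ exceed $t_0$. For this $m$, Fact 3 gives
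$$\liminf_{s\to\infty}\ \min_{t\ge t_0}R(t)\ge R_1(t_0)+mk>\lim_{s\to\infty}R(t_0-1).$$
So for large $s$ all oracle thresholds are below $t_0$. A continuous choice would have to cross $t_0$, which is impossible. ∎

### S6. Proof of Theorem 6.1

**Part (a).** Suppose that a signal with $d\ge0$ nonzero blocks has $2d$ increasing points at which $R'$ has signs $-,+,\dots,-,+$. Add a block of large norm $s$. By (13), these signs persist.

At $t=\frac12(k-c)s^{c-2}$, the new block contributes $-\{k-c+o(1)\}s^{-c}$ to $R'$, while the old blocks contribute $o(s^{-c})$ by Fact 1. For still larger $t$, the derivative is positive by Fact 1. This adds another pair of signs, and induction completes the proof.

**Part (b).** We may assume that $\theta\ne0$. With $y=\lambda^2$ and $I_p$ as in (10), put $W_j(y)=y^jI_{2j+k-c}$. From (2)–(4),
$$(\lambda^{-c}D)'=-\lambda^{k-2c-1}\phi(\lambda)V(y),\qquad V(y)=\sum_j\ell_j\bigl\{(2j-c)y^j+c(c-k)W_j(y)\bigr\}.$$
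Since $L$ grows at most exponentially, the series converges locally uniformly on $\operatorname{Re}y>0$. It can therefore be differentiated termwise.

Integration by parts gives $yI_{p+2}=1+pI_p$, so
$$W_{j+1}=y^j+2(j+a)W_j.$$
Let $m=\lceil c/2\rceil$. Then $W_j^{(m)}=2^j(a)_jW_0^{(m)}+Q_j$, where $Q_j=0$ for $j\le m$ and
$$Q_{j+1}=(y^j)^{(m)}+2(j+a)Q_j.$$
Because $j+a>0$ for $j\ge m$, every $Q_j$ is a polynomial with nonnegative coefficients. Consequently,
$$V^{(m)}=P+\gamma W_0^{(m)},$$
where $P$ is a nonconstant power series with nonnegative coefficients and $\gamma=c(c-k)\int M(a,b,x)\,d\nu(x)$ is finite.

By (10), $W_0^{(m)}$ has constant sign and decreasing modulus. So $V^{(m)}$ is either positive or strictly increasing, and it has at most one zero. By Rolle's theorem, $V$ has at most $m+1$ zeros. Since $\lambda^{-c}D\to0$ at infinity, each zero of $D$ is followed by a zero of $V$ before the next zero of $D$, or before infinity. Hence $D$ has at most $m+1$ zeros.

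By Lemma S2, $t=\infty$ is not a local minimum. If there are $N$ local minima, at least $N-1$ are interior, and $N-1$ interior maxima separate them. Therefore $2N-2\le m+1$.

**Part (c).** We find a positive measure $\nu$ for which the first $m$ coefficients of $H$ vanish, with $m$ proportional to $c$, and then perturb it. Let $\mu_j=\int x^j\,d\nu$. By (5), $h_j$ is a fixed positive multiple of
$$(c-b-1-j)\mu_{j+1}-(b+j)(c/2-j)\mu_j. \tag{14}$$

*Step 1: a signed solution.* Let $\beta=c/2+b+1$ and $u(x)=M(c,\beta,-x)$. The Mellin transform of Kummer's function [13, §13.10] is
$$\int_0^\infty x^{s-1}u(x)\,dx=\frac{\Gamma(\beta)\Gamma(s)\Gamma(c-s)}{\Gamma(c)\Gamma(\beta-s)},\qquad0<s<c.$$
Hence, for large $c$, the numbers $\mu_j^0=\int_0^\infty x^{j+b-1}u\,dx$ make (14) vanish for all $j<c/2$.

*Step 2: bounds on $u$.* Put $n=c/12$, and take $c$ large in terms of $k$. We claim that
$$e^{-3x}\le u(x)\le e^{-x}\quad(0\le x\le n),\qquad |u(x)|\le2e^{-n}(n/x)^n\quad(x\ge n). \tag{15}$$
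The function $u$ solves $xu''+(\beta+x)u'+cu=0$. Thus $w=-u'/u$ satisfies
$$xw'=xw^2-(\beta+x)w+c,\qquad w(0)=c/\beta\in(1,2).$$
For $x\le n$, the right side is positive at $w=1$ and negative at $w=3$. So $1\le w\le3$ on $[0,n]$, which proves the first bound.

For the second we use Sonin's method [14, §7.31]. The function $v=x^nu$ solves
$$x^2v''+x(\beta-2n+x)v'+qv=0,\qquad q(x)=(c-n)x-n(\beta-n-1).$$
Here $q$ is increasing and $q(n)=n(6n-b)\ge4n^2$. For $x\ge n$,
$$\Bigl(v^2+\frac{x^2v'^2}{q}\Bigr)'=-v'^2\Bigl\{\frac{2x(\beta-2n+x-1)}q+\frac{x^2q'}{q^2}\Bigr\}\le0.$$
Since $|v'(n)|=|1-w(n)|\,v(n)\le2v(n)$, we get $v(x)^2\le2v(n)^2$. This proves (15).

*Step 3: a positive solution.* Expansion in Legendre polynomials on $[1/12,1/6]$ gives an absolute constant $C$ such that every polynomial $g$ of degree at most $m$ satisfies
$$|g(y)|\le C^{m+1}y^m\int_{1/12}^{1/6}|g|\qquad(y\ge1).$$
Let $p\not\equiv0$ be a polynomial of degree at most $m$ that is nonnegative on $[0,\infty)$. Apply this inequality to $g(y)=p(ny)$ and use (15). For some $C_k>0$,
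$$n^{-b}\int_0^\infty p(x)x^{b-1}u\,dx\ge\Bigl\{C_ke^{-n/2}-2C^{m+1}e^{-n}\int_1^\infty y^{m+b-1-n}dy\Bigr\}\int_{1/12}^{1/6}g .$$
This is positive if $m=\lfloor\varepsilon_0c\rfloor$, where $\varepsilon_0$ is a small absolute constant and $c$ is large.

By the supporting hyperplane theorem, $\mu^0=(\mu_0^0,\dots,\mu_m^0)$ lies in the interior of the convex cone generated by the vectors $(1,x,\dots,x^m)$, $x\ge0$. Choose a simplex in this cone with $\mu^0$ in its interior. Represent each vertex by a finitely supported positive measure, and interpolate affinely. Every $\mu$ near $\mu^0$ is then the moment vector of a positive measure $\nu_\mu$ on a fixed finite set, with weights continuous in $\mu$.

*Step 4: creating sign changes.* Keep $\mu_0$ fixed. By (14), the map $(\mu_1,\dots,\mu_m)\mapsto(h_0,\dots,h_{m-1})$ is affine and invertible. So these $m$ coefficients can take any sufficiently small values.

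Suppose that $j<m$ and $h_0=\dots=h_{j-1}=0\ne h_j$. Since $2j+k+2<c$, (6) shows that $D(\lambda)$ is asymptotic to a positive multiple of $h_j\lambda^{2j+k+2-c}$ as $\lambda\to0$.

We now use the familiar device of successive perturbation. First make only $h_{m-1}$ nonzero, and choose $\lambda_1$ at which $D$ has its sign. Then give $h_{m-2}$ the opposite sign, so small that the sign of $D(\lambda_1)$ persists, and choose $\lambda_2<\lambda_1$ at which $D$ has the new sign. Continuing gives $m$ points at which $D$ alternates in sign.

Up to a scalar factor, the resulting measure is a limit of measures of the form (1) with the same finite support. Hence a finite signal has the same $m$ signs. Its risk has at least $(m-2)/2$ local minima in $(0,\infty)$. ∎

### S7. Proofs of Proposition 3 and Theorem 7.1

Let $X=UY$, where $Y\in(0,1]$ is independent of $U$ and $EY^{-1}<\infty$. Then $X$ has a symmetric unimodal density bounded by $EY^{-1}/2$, and
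$$J(c)=(3-2c)\frac{(EY^{-c})^2}{EY^{2-2c}}. \tag{16}$$

**Proof of Proposition 3.** Let $Y$ be the exponential factor in the statement. For $q>-3/2$, the Laplace transform of the gamma law gives
$$EY^q=\frac{\Pi(q+2)}{\Pi(2)},\qquad \Pi(p)=\prod_{m\ge1}(p-2^{-m})^{-2^{-m}}.$$
In particular, $EY^{-1}<\infty$. Separating the first factor and shifting the index gives
$$\Pi(p)^2=\frac{4\,\Pi(2p)}{2p-1}.$$
With $p=2-c$, (16) becomes $J(c)=4/\Pi(2)$. ∎

**Proof of Theorem 7.1.** Choose $\gamma_1<\dots<\gamma_{2N+1}$ in $I$.

*Step 1: perturbation.* Multiply the law of the preceding $Y$ by $1+\epsilon h$, where $h$ is bounded and $Eh(Y)=0$. At $\epsilon=0$,
$$\frac{\partial}{\partial\epsilon}\log J(\gamma_i)=E\{h(Y)f_i(Y)\},\qquad f_i(y)=\frac{2y^{-\gamma_i}}{EY^{-\gamma_i}}-\frac{y^{2-2\gamma_i}}{EY^{2-2\gamma_i}}.$$
A nontrivial combination of distinct powers has finitely many positive zeros, and $Y$ has no atoms. So $1,f_1,\dots,f_{2N+1}$ are linearly independent in $L^1$. We can therefore choose $h$ so that these derivatives equal $(-1)^i$. For small $\epsilon>0$, the perturbed $X$ satisfies
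$$J(\gamma_{2i})>\max\{J(\gamma_{2i-1}),J(\gamma_{2i+1})\},\qquad i=1,\dots,N. \tag{17}$$

*Step 2: dilation.* Let $\bar R_s(t,c)$ be the Bayes risk of one coordinate with mean distributed as $sX$. Fix $c\in(0,1)$, and put $t=\tau s^{c-2}$ with $\tau$ in a bounded set. The density of $Z$ is at most $C/s$, and $\lambda\to0$. Stein's identity gives
$$s^2(\bar R_s-1)=\tau^2E|Z/s|^{2-2c}-2\tau(1-c)E|Z/s|^{-c}+O(s\lambda).$$
The error comes from the event $|Z|\le\lambda$, and $s\lambda=\tau^{1/c}s^{2-2/c}\to0$. The variables $Z/s$ converge to $X$ in mean square and have uniformly bounded densities, so both moments converge.

The right side thus converges locally uniformly in $\tau$ to a parabola with minimum $-J(c)$. By Theorem 4.1, $\bar R_s$ is unimodal in $\tau$, so its minimizer stays bounded. It follows that
$$s^2\Bigl\{\min_t\bar R_s(t,c)-1\Bigr\}\longrightarrow-J(c).$$
By (17), we can fix $s$ so that $\min_t\bar R_s$ is strictly smaller at each $\gamma_{2i}$ than at its two neighbors.

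*Step 3: sampling.* Draw the $\theta_i$ independently from the law of $sX$. The risk of one coordinate is continuous in $(t,\theta_i)$ on the compact set $[0,\infty]\times[-s,s]$. By the uniform law of large numbers, the same strict inequalities hold for $\min_tR(t,c;\theta)$, almost surely for all large $d$.

This function is continuous in $c$, so it has a local minimum inside each interval $(\gamma_{2i-1},\gamma_{2i+1})$. Paired with its oracle threshold, each such exponent gives a local minimum in $(t,c)$. ∎
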